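# Almost Optimal Local Estimation of Hitting Times to Relative Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Haris, Spaeh, Dragazis and Tsourakakis showed that the hitting time $H_G(u,v)$ in an undirected graph can be estimated locally to additive error $\varepsilon$ in time $\widetilde O\big(t_{\rm mix}^3/(\|\pi\|_2^6\,\pi(v)^2\varepsilon^2)\big)$. We give a faster algorithm with a relative error guarantee.

On a graph with $m$ edges and relaxation time at most $\tau$, it returns a $(1\pm\eta)$-approximation for any pair of vertices in time $\sqrt{m\tau}/\eta$, up to subpolynomial factors, without knowing $m$ or $\pi$. When $m$ is known, its running time also adapts to the hitting time itself and to the hitting time of $v$ from stationarity. The resulting bound can be polynomially smaller than the analogue of the best known bound for effective resistance. We prove a lower bound for arbitrary query algorithms that matches it in all five parameters.

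## 1 Introduction

Random walks provide a notion of proximity in networks that is used in ranking, recommendation and centrality analysis. Its basic statistic is the *hitting time* $H=H_G(u,v)$, the mean number of steps that a simple random walk from $u$ takes to reach $v$. A Laplacian solver computes $H$ in nearly linear time [ST14], but it reads the whole graph.

Haris, Spaeh, Dragazis and Tsourakakis [HSDT25] studied *local* algorithms for this problem. Their main result (Theorem 3.1 there) achieves additive error $\varepsilon$ in time
$$
\widetilde O\!\left(\frac{t_{\rm mix}^3}{\|\pi\|_2^6\,\pi(v)^2\,\varepsilon^2}\right), \tag{1}
$$
where $\pi$ is the stationary distribution and $t_{\rm mix}$ is the mixing time.

Hitting times range from $1$ to order $m$ even in bounded-degree expanders, so the appropriate $\varepsilon$ depends heavily on the pair. We therefore study relative error $\eta$, which gives additive error by taking $\eta=\varepsilon/H$. The difficult case is a source that is *shielded* by $v$. Almost every walk from such a source hits $v$ quickly, while the few that escape wander for long enough to dominate the mean. The usual series for $H$ is then a small difference of two large numbers. We give two ways to avoid this cancellation and prove that the better of the two is almost optimal.

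**Related work.** Both the meeting-time algorithm of [HSDT25] and their cutoff algorithm build on a formula of Cohen et al. [CKP+16]. The cutoff algorithm runs in time $\widetilde O(t_{\rm mix}^4/(\pi(v)\varepsilon)^2)$. Their lower bound applies to estimators that average sampled hitting times, and they leave general lower bounds open.

More is known about effective resistance [PLYG21, CWW25]. Let $\tau$ bound the relaxation time. Cui, Wei and Yang [CWY26] showed that its query complexity at additive error $\epsilon$ is $\widetilde\Theta(\min\{m,\ \tau\epsilon^{-2/3},\ \tau^3/(\epsilon d)^2\})$, where $d$ is the smaller endpoint degree. As they note, the PageRank algorithm of Li, Xu, Yang and Zhou [LXYZ26] makes the running time almost match. Rescaling by $2m$, and granting $\deg v$ in place of $d$, gives the benchmark for hitting times:
$$
\mathcal T_{\rm add}=\min\left\{m,\ \ \tau\Big(\frac m\varepsilon\Big)^{2/3},\ \ \frac{\tau^3}{\pi(v)^2\varepsilon^2}\right\}. \tag{2}
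$$

We borrow several tools. Combining a local push with random walks is the bidirectional method [LBG15, CWW25, CWY26], and the exponent $2/3$ below comes from that method. Skipping over a region by solving for its exit distribution is an idea of Kelner and Mądry [KM09]. Our stopping rule is that of Dagum, Karp, Luby and Ross [DKLR00]. Degree-preserving edge switches appear in the resistance lower bounds of [CCP23, CWY26].

**Our Results.** Let $H_G(\pi,v)=\sum_x\pi(x)H_G(x,v)$ and $K=\tau+H_G(\pi,v)$. Define
$$
\mathcal T_{\rm walk}=\frac{\tau}{\eta^2}\cdot\frac{K}{H+\tau},\qquad
\mathcal T_{\rm push}=\tau\left(1+\frac mK+\Big(\frac{m}{\eta K}\Big)^{2/3}\right),\qquad
\mathcal T=\min\{m,\mathcal T_{\rm walk},\mathcal T_{\rm push}\}.
$$
Subpolynomial factors are omitted in the following summary.

1. We estimate $H$ to relative error $\eta$ in time $\mathcal T$, without knowing $H$ or $K$ (Theorem 4.4).
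2. For every pair, this is at most $\sqrt{m\tau}/\eta$, a bound attainable even when $m$ is unknown. It is also at most $\tau\deg v+\tau(\deg v/\eta)^{2/3}$, whatever the source (Corollary 4.5).
3. The additive version is never slower than (1) with the factor $\|\pi\|_2^{-6}$ deleted. That factor is $n^3$ on regular graphs. For $\varepsilon\le\min\{H,m\}$ it is also never slower than (2), and it can be polynomially faster. For example, with $\tau$ and $\eta$ constant, the worst case falls from $m^{2/3}$ to $m^{1/2}$ (Corollary 4.6 and Remark 4.7).
4. Every algorithm needs $\Omega(\mathcal T)$ queries, throughout the range $\log_2 m\le\tau\le K\le m$ and $1\le H\le K$ (Theorem 5.1).

## 2 Preliminaries

Let $G=(V,E)$ be a connected simple graph with $n$ vertices and $m$ edges, and let $u\ne v$. A query returns the degree of a vertex or its $i$-th neighbor. We write $\operatorname{vol}(S)=\sum_{x\in S}\deg x$ and $\pi(x)=\deg x/2m$. Let $P$ be the transition matrix of the simple random walk and $\lambda_2$ its second largest eigenvalue.

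**Definition 2.1 (Relaxation Time).** The relaxation time of $G$ is $t_{\rm rel}=1/(1-\lambda_2)$.

Our algorithms receive a number $\tau\ge\max\{1,t_{\rm rel}\}$. One may take $\tau=3t_{\rm mix}$ [LP17, Theorem 12.5], so this is no more than [HSDT25] assume. They also receive a crude bound $N\ge\max\{10,n,m,\tau,1/\eta\}$. The notation $\widetilde O$ hides powers of $\log N$, and $\widehat O$ hides $N^{o(1)}$.

We simulate the lazy walk $(X_t)$, whose transition matrix is $Q=(I+P)/2$. Let $T=\min\{t\ge0:X_t=v\}$ and $h(x)=\mathbb E_xT=2H_G(x,v)$. The spectral decomposition gives
$$
\delta_t:=\max_{x,y}\left|\frac{Q^t(x,y)}{\pi(y)}-1\right|\le 2m\,e^{-t/2\tau}.
$$
Fix $\xi=N^{-10}$ and $\ell=\lceil C\tau\log^2N\rceil$ for a large constant $C$. Then
$$
\sum_{t\ge\ell}\delta_t\le\xi,\qquad\text{and}\qquad
\Pr{}_x[X_0,\dots,X_\ell\in S]\le\xi\ \text{ whenever }\pi(S)\le\tfrac12. \tag{3}
$$
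The second bound holds because every $\lceil2\tau\ln 4m\rceil$ steps put the walk outside $S$ with probability at least $1/4$.

**Lemma 2.2.** Let $\psi\ge0$ satisfy $\sum_x\pi(x)\psi(x)=1$.

(a) If $(I-Q)w=\mathbf 1-\psi$, then for all $x$ and all $s\ge\ell$,
$$
\Big|w(x)-w(v)-\sum_{t<s}\big(Q^t\psi(v)-Q^t\psi(x)\big)\Big|\le2\xi .
$$

(b) Let $W=\sum_{t<\ell}\psi(X_t)$. If $\mathbb E_yW\le\beta$ for all $y$ in the support of $\psi$, then $\mathbb E_xW^2\le2\beta^2$ for all $x\in V$.

*Proof.* (a) Since $|Q^t\psi-1|\le\delta_t$, the series $\sum_t(\mathbf 1-Q^t\psi)$ converges. It solves the same equation as $w$, so the two differ by a constant. Now truncate using (3).

(b) This is Kac's moment argument. Stopping at the first visit to the support of $\psi$ shows that $\mathbb E_xW\le\beta$ for every $x$. Also,
$$W^2\le2\sum_{s<\ell}\psi(X_s)\sum_{s\le t<\ell}\psi(X_t),$$
and the inner sum has conditional mean at most $\beta$ given $X_s$. ∎

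The hitting times satisfy
$$
(I-Q)h=\mathbf 1-\mathbf e_v/\pi(v). \tag{4}
$$
Away from $v$ this is the first-step equation. At $v$ it follows because both sides have $\pi$-mean zero. Define
$$
\gamma(x)=\sum_{t<\ell}\frac{Q^t(x,v)}{\pi(v)}=\sum_{t<\ell}\frac{Q^t(v,x)}{\pi(x)},\qquad \Gamma=\gamma(v).
$$
Lemma 2.2(a) gives a truncated form of the classical series [AF02] that is also used in [HSDT25]:
$$
|h(x)-(\Gamma-\gamma(x))|\le2\xi. \tag{5}
$$
Averaging over $x\sim\pi$ yields $|\Gamma-\ell-2H_G(\pi,v)|\le2\xi$. Moreover $Q^t(v,v)\ge\pi(v)$, since $Q$ has nonnegative spectrum. Therefore
$$
K\le\Gamma=\widetilde O(K),\qquad \max\{\ell,\ H,\ 1/\pi(v)\}\le\Gamma\le\ell/\pi(v). \tag{6}
$$

We use two known algorithms. The first is a nearly linear time solver for symmetric diagonally dominant systems [ST14]. A proper principal submatrix of the Laplacian, indexed by $S$, has its eigenvalues in $[n^{-2},2n]$. For polynomially bounded right-hand sides, such systems can thus be solved to any fixed inverse polynomial accuracy in time $\widetilde O(\operatorname{vol}(S))$, with high probability. Taking $S=V\setminus\{v\}$ gives the *global algorithm*, which approximates $H$ in time $\widetilde O(m)$.

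The second is local PageRank approximation.

**Theorem 2.3 ([ACL07, LXYZ26]).** For $\alpha,\theta\in(0,1)$, let $\mathrm{pr}(x)=\alpha\sum_{t\ge0}(1-\alpha)^tQ^t(v,x)$. One can list the nonzero entries of a vector $p\ge0$ such that
$$0\le \mathrm{pr}(x)-p(x)\le\theta\deg x\qquad\text{for all }x$$
(a) with $O(1/\theta)$ queries, or (b) in expected time $\theta^{-1-o(1)}$, independently of $\alpha$.

Part (a) is the push algorithm of [ACL07], whose queries are counted in [CWY26, Appendix A.1]. Part (b) is the main theorem of [LXYZ26], stated under that paper's cost convention for diagonally dominant systems. Both results guarantee that $\mathrm{pr}-p$ is the PageRank of a residual between $0$ and $\theta\deg$, which implies the displayed bound. Lazy and non-lazy PageRank differ only by a change of $\alpha$.

For Algorithms 1 and 2 we assume that $\eta\le1/100$ and that we are given $\hat m$ with $|\hat m-m|\le\eta m$. We write $\hat\pi(x)=\deg x/2\hat m$.

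## 3 A Renewal Perspective

Once a walk from $u$ reaches $v$, it is a delayed copy of a walk from $v$. We can therefore carry out the subtraction in (5) exactly, before sampling anything. Only nonnegative terms remain, and each walk from $u$ can stop as soon as it hits $v$.

Let $\rho_t=Q^t(v,v)/\pi(v)$. For $0\le j\le2\ell$, put
$$
F(j)=\min\{j,\ell\}+\sum_{t=2\ell-j}^{\ell-1}\rho_t ,
$$
where the sum is empty if $j\le\ell$.

> **Algorithm 1: Estimating the Hitting Time by Renewal**
>
> 1. Run $k=\lceil1000/\eta^2\rceil$ walks of length $\ell$ from $v$. For $t<\ell$, let $\hat\rho_t$ be the fraction of them that are at $v$ at time $t$, divided by $\hat\pi(v)$.
> 2. Tabulate $\hat F$, defined as $F$ with $\hat\rho$ in place of $\rho$. Set $\Upsilon=k\hat F(2\ell)$.
> 3. Run independent walks from $u$, each until time $T'=\min\{T,2\ell\}$, and add up the values $\hat F(T')$. Stop when the sum reaches $\Upsilon$.
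> 4. If step 3 used $J$ walks, return $\Upsilon/2J$.

We first show that $F(T')$ has the right mean and is rarely large.

**Lemma 3.1.** We have $|h(u)-\mathbb E_uF(T')|\le3\xi$ and $\Gamma\Pr_u[T\ge\ell]\le h(u)+2\xi$.

*Proof.* By the strong Markov property at $T$,
$$\sum_{t<s}Q^t(u,v)=\sum_{t<s}Q^t(v,v)\Pr{}_u[T<s-t].$$
Hence (4) and Lemma 2.2(a) give, for every $s\ge\ell$,
$$
\Big|h(u)-\sum_{t<s}\rho_t\Pr{}_u[T\ge s-t]\Big|\le2\xi .
$$
For $s=\ell$ the sum is at least $\Gamma\Pr_u[T\ge\ell]$, which proves the second claim. For $s=2\ell$ it equals $\mathbb E_u\sum_{t=2\ell-T'}^{2\ell-1}\rho_t$. Replacing $\rho_t$ by $1$ for $t\ge\ell$ changes this by at most $\xi$ and turns it into $\mathbb E_uF(T')$. ∎

Next, $O(\eta^{-2})$ walks from $v$ suffice, however small $h(u)$ is compared with $\Gamma$.

**Lemma 3.2.** Let $\hat h=\mathbb E_u[\hat F(T')\mid\hat F]$. With probability at least $0.99$, we have $\hat h=(1\pm O(\eta))h(u)$ and $\hat F(2\ell)\le4\Gamma$.

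*Proof.* Write $\hat h=\mathbb E_u\min\{T,\ell\}+(\hat m/m)\bar B$, where $\bar B$ is the average, over the $k$ walks from $v$, of
$$
B=\sum_{t<\ell}\Pr{}_u[T\ge2\ell-t]\,\frac{\mathbf 1[X_t=v]}{\pi(v)} .
$$
By construction, $\mathbb E_u\min\{T,\ell\}+\mathbb E_vB=\mathbb E_uF(T')$.

Let $W=\sum_{t<\ell}\mathbf 1[X_t=v]/\pi(v)$. Then $0\le B\le\Pr_u[T\ge\ell]\,W$, and $\mathbb E_vW^2\le2\Gamma^2$ by Lemma 2.2(b). Lemma 3.1 and $h(u)\ge2$ now give
$$\mathbb E_vB^2\le2(h(u)+2\xi)^2\le3h(u)^2.$$
By Chebyshev's inequality, $|\bar B-\mathbb E_vB|\le\eta h(u)$ except with probability $0.003$. This gives the first claim.

Likewise, the average of $W$ is at most $2\Gamma$ except with probability $2/k$. In that case $\hat F(2\ell)\le\ell+3\Gamma\le4\Gamma$. ∎

**Theorem 3.3.** With probability at least $0.9$, Algorithm 1 returns $(1\pm O(\eta))H$ within time $\widetilde O(\mathcal T_{\rm walk})$.

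*Proof.* Condition on a function $\hat F$ that satisfies Lemma 3.2. The samples in step 3 are independent, lie in $[0,\Upsilon/k]$, and have mean $\hat h$. Put $J_0=\Upsilon/\hat h\ge k$.

A sum of at most $3J_0$ samples has variance at most $3J_0\hat h\Upsilon/k=3\Upsilon^2/k$. Apply Chebyshev's inequality, with deviation $\eta\Upsilon$, to the first $\lfloor(1-\eta)J_0\rfloor$ samples and to the first $\lceil(1+\eta)J_0\rceil$ samples. Except with probability $0.006$, the number $J$ lies between these two values. Then $\Upsilon/J=(1\pm O(\eta))h(u)$.

A walk in step 3 has mean length at most $\min\{h(u),2\ell\}$, and $J_0=O(\Gamma/(\eta^2H))$. By Markov's inequality, with probability $0.99$ the first $\lceil(1+\eta)J_0\rceil$ walks have total length
$$
O\!\left(\frac{\Gamma}{\eta^2}\min\Big\{1,\frac{\ell}{H}\Big\}\right).
$$
By (6), this is $\widetilde O(\mathcal T_{\rm walk})$, and it dominates the cost $O(\ell/\eta^2)$ of steps 1 and 2. ∎

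## 4 Hitting Times via Exit Distributions

Algorithm 1 is slow when $K$ is large and $u$ is shielded. In that case, however, the shielded vertices have small total volume, namely $\widetilde O(m\tau/K)$. We find a set $S$ that contains all of them, and we compute the probability of escaping from $S$ by linear algebra. Every vertex outside $S$ has hitting time of order $\Gamma$. From there, additive error $\eta\Gamma$ is enough, even when $H$ is far smaller than $\Gamma$.

> **Algorithm 2: Estimating the Hitting Time from Exit Distributions**
>
> 1. Run a large constant number of walks from $v$. Let $\hat\Gamma$ be half the average of $\sum_{t<\ell}\mathbf 1[X_t=v]/\hat\pi(v)$.
> 2. Set $\Delta=\min\{\hat\Gamma/2,\ (\hat m\eta^2\hat\Gamma^2)^{1/3}\}$. If $\Delta<64\ell$, run the global algorithm and stop.
> 3. Apply Theorem 2.3 with $\alpha=1/(2\ell)$ and $\theta=\Delta/(32\hat m\ell)$. Let $S=\{x:p(x)\ge\theta\deg x\}$.
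> 4. For the walk from $u$, let $\sigma$ be its first time outside $S\setminus\{v\}$. Compute $a=\mathbb E_u\sigma$ and $\mu(x)=\Pr_u[X_\sigma=x]$ for $x\notin S$. Set $q=\sum_{x\notin S}\mu(x)$. If $q=0$, return $a/2$.
> 5. For the walk from $v$, let $\sigma'$ be its first time outside $S$. Compute the law $\nu$ of $X_{\sigma'}$ and the mean number $g$ of visits to $v$ before $\sigma'$.
> 6. Run $k=\lceil1600\Delta^2/(\eta\hat\Gamma)^2\rceil$ walks from $v$, and $k$ walks from independent samples of $\mu/q$. Let $Y$ and $Y'$ be the respective averages of $\sum_{t<\ell}\nu(X_t)/\hat\pi(X_t)$.
> 7. Return $\frac12\big[a+q\,\big(g/\hat\pi(v)+Y-Y'\big)\big]$.

By Lemma 2.2(b) and Chebyshev's inequality, $\Gamma/4\le\hat\Gamma\le\Gamma$ with probability at least $0.99$. The next two lemmas assume this event and that step 3 is reached. Thus $64\ell\le\Delta\le\Gamma/2$.

**Lemma 4.1.** We have $\operatorname{vol}(S)\le64m\ell/\Delta\le m$, and $\gamma(x)\le\Delta$ for every $x\notin S$. Consequently $v\in S$ and $q\Gamma\le3h(u)$.

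*Proof.* Since $\|p\|_1\le1$, we have $\operatorname{vol}(S)\le1/\theta\le 64m\ell/\Delta$.

For $t<\ell$ we have $(1-\alpha)^t\ge1/2$, so $\mathrm{pr}(x)\ge\pi(x)\gamma(x)/(4\ell)$. Outside $S$ we have $\mathrm{pr}(x)\le2\theta\deg x$, and hence $\gamma(x)\le16m\ell\theta\le\Delta$. As $\gamma(v)=\Gamma>\Delta$, the vertex $v$ belongs to $S$.

By (5), $h(x)\ge\Gamma-\Delta-2\xi\ge\Gamma/3$ for $x\notin S$. The strong Markov property gives
$$
h(u)=a+\sum_{x\notin S}\mu(x)h(x), \tag{7}
$$
which is at least $q\Gamma/3$. ∎

We now express the hitting times outside $S$ through a random variable whose scale is $\Delta$ rather than $\Gamma$.

**Lemma 4.2.** Let $\psi=\nu/\pi$ and $W=\sum_{t<\ell}\psi(X_t)$. For every $x\notin S$,
$$
\big|h(x)-\big(g/\pi(v)+\mathbb E_vW-\mathbb E_xW\big)\big|\le2\xi .
$$
Moreover, $\mathbb E_xW^2\le8\Delta^2$ for every $x\in V$.

*Proof.* Let the row vector $o$ count the mean number of visits to each vertex before time $\sigma'$, for the walk from $v$. Then $o(I-Q)=\mathbf e_v^\top-\nu$.

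By reversibility, $f=o/\pi$ satisfies $(I-Q)f=\mathbf e_v/\pi(v)-\psi$. Adding (4) gives
$$(I-Q)(h+f)=\mathbf 1-\psi.$$
Since $h(v)=0$, $f(v)=g/\pi(v)$, and $f$ vanishes outside $S$, Lemma 2.2(a) proves the first claim.

For the second claim, let $y\notin S$. Reversibility gives
$$
\mathbb E_yW=\frac1{\pi(y)}\sum_{t<\ell}\sum_z\nu(z)Q^t(z,y)
=\frac{\mathbb E_v\big|\{t\in[\sigma',\sigma'+\ell):X_t=y\}\big|}{\pi(y)} .
$$
Lemma 4.1 shows that $\pi(S)\le1/2$, so $\Pr_v[\sigma'>\ell]\le\xi$ by (3). Therefore
$$
\mathbb E_yW\le\sum_{t<2\ell}\frac{Q^t(v,y)}{\pi(y)}+\frac{\ell\xi}{\pi(y)}
\le\gamma(y)+\ell+\xi+2m\ell\xi\le2\Delta .
$$
The support of $\psi$ lies outside $S$, so Lemma 2.2(b) applies with $\beta=2\Delta$. ∎

**Theorem 4.3.** With probability at least $0.9$, Algorithm 2 returns $(1\pm O(\eta))H$ within time $\widehat O(\mathcal T_{\rm push})$. If step 3 uses Theorem 2.3(a) instead of (b), the same holds with $\widetilde O(\mathcal T_{\rm push})$ queries in place of the time bound.

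*Proof.* Suppose first that steps 4 and 5 are exact and that steps 6 and 7 use $\pi$ instead of $\hat\pi$. By (7) and Lemma 4.2, twice the output has mean $h(u)\pm2\xi$. Furthermore,
$$\operatorname{Var}(Y-Y')\le16\Delta^2/k\le\eta^2\Gamma^2/100.$$
With probability $0.99$, twice the output is therefore within $q\eta\Gamma\le3\eta h(u)$ of its mean.

Using $\hat\pi$ multiplies the second summand in step 7 by $\hat m/m$. That summand is $O(h(u))$ in absolute value, so the additional error is $O(\eta h(u))$.

The quantities in steps 4 and 5 are linear functions of the two occupation vectors. Each occupation vector is obtained from one system in a principal submatrix of the Laplacian, indexed by $S\setminus\{v\}$ or by $S$. (If $u\notin S$, then simply $a=0$ and $\mu=\mathbf e_u$.) Solve these systems to accuracy $N^{-C'}$ and replace negative entries by zero. This changes $W$ by at most $N^{O(1)-C'}$ on every trajectory, and it changes the right side of (7) by at most $N^{O(1)-C'}$. Both changes are negligible for a large constant $C'$.

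For the cost, note that
$$
\frac{m\ell}{\Delta}=O\!\left(\ell\Big(\frac m\Gamma+\Big(\frac m{\eta\Gamma}\Big)^{2/3}\Big)\right),\qquad
k\ell=O\!\left(\ell\Big(1+\Big(\frac m{\eta\Gamma}\Big)^{2/3}\Big)\right).
$$
Both are $\widetilde O(\mathcal T_{\rm push})$ by (6). Step 3 takes time $\widehat O(m\ell/\Delta)$ with probability $0.99$ under (b), by Markov's inequality, and it makes $O(m\ell/\Delta)$ queries under (a). Steps 4 and 5 take time $\widetilde O(m\ell/\Delta)$, and all the walks take time $\widetilde O(k\ell)$. Finally, if step 2 calls the global algorithm, then $m\le64m\ell/\Delta$. ∎

### 4.1 Combining the Estimators

We do not know in advance which algorithm is fastest, so we run them side by side. This gives our main result.

**Theorem 4.4.** Given $u,v,m,\tau$ and $\eta\in(0,1]$, there is an algorithm that, with probability at least $1-1/N$, returns $\widetilde H$ with $|\widetilde H-H|\le\eta H$ within time
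$$
\widetilde O\!\left(\min\left\{m,\ \ \frac{\tau}{\eta^2}\cdot\frac{K}{H+\tau},\ \ N^{o(1)}\,\tau\Big(1+\frac mK+\Big(\frac m{\eta K}\Big)^{2/3}\Big)\right\}\right)=\widehat O(\mathcal T).
$$
A variant makes $\widetilde O(\mathcal T)$ queries. In both cases it suffices to know $m$ to relative error $c_0\eta$, for an absolute constant $c_0>0$.

*Proof.* Scale $\eta$ by a constant $c_0$ so that the errors in Theorems 3.3 and 4.3 are at most $\eta H$. Run $R=\Theta(\log N)$ independent copies of each of Algorithm 1, Algorithm 2 and the global algorithm, in round-robin order. As soon as half the copies of one algorithm have halted, return the median of their outputs.

By a Chernoff bound, with probability at least $1-1/N$, at least $0.8R$ copies of each algorithm would give a correct answer within that algorithm's time bound. On this event the procedure stops within $O(R)$ times the smallest of the three bounds. At most $0.2R$ of the at least $0.5R$ outputs used are wrong, so their median is correct.

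For the variant, use Theorem 2.3(a) and interleave the copies by queries. ∎

**Corollary 4.5.** For every pair $u,v$,
$$
\mathcal T=O\big(\min\{m,\ \sqrt{m\tau}/\eta\}\big)\qquad\text{and}\qquad
\mathcal T=\widetilde O\big(\tau\deg v+\tau(\deg v/\eta)^{2/3}\big).
$$
Relative error $\eta$ can be achieved in time $\widehat O(\min\{m,\sqrt{m\tau}/\eta\})$, with probability at least $1-2/N$, even if $m$ is unknown.

*Proof.* If $\tau/\eta^2\ge m$, then $m\le\sqrt{m\tau}/\eta$ and the first bound is immediate. Otherwise $\tau/\eta^2\le\sqrt{m\tau}/\eta$. Since $(m/(\eta K))^{2/3}\le m/K+\eta^{-2}$, we obtain
$$
\mathcal T\le\frac{2\tau}{\eta^2}+\min\Big\{\frac{2m\tau}K,\ \frac K{\eta^2}\Big\}=O\big(\sqrt{m\tau}/\eta\big).
$$
The second bound follows from $m/K=\widetilde O(\deg v)$, a consequence of (6). If $m$ is unknown, first estimate it using Lemma A.1. ∎

We now return to the additive problem of [HSDT25], taking $N\ge1/\varepsilon$.

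**Corollary 4.6.** Given $u,v,m,\tau$ and $\varepsilon$, one can estimate $H$ to additive error $\varepsilon$ with probability at least $1-1/N$. The time is simultaneously $\widehat O(\mathcal T)$, evaluated at $\eta=\min\{1,\varepsilon/H\}$, and $\widetilde O\big(1+\tau^3/(\pi(v)\varepsilon)^2\big)$.

*Proof.* Replace $N$ by a fixed power of itself. Apply Theorem 4.4 with $\eta=1/2$ to obtain $H_0$, and then apply it with $\eta=\min\{1,\varepsilon/(2H_0)\}$. This gives the first bound.

For the second bound, output $0$ if $\varepsilon\ge\ell/\pi(v)$, which is valid by (6). Otherwise estimate $\gamma(v)$ and $\gamma(u)$ in (5) by counting visits to $v$. By Hoeffding's inequality, $\widetilde O(\ell^2/(\pi(v)\varepsilon)^2)$ walks of length $\ell$ suffice.

Run the two procedures in parallel and return the first answer. ∎

**Remark 4.7.** If $\varepsilon=\eta H\le\min\{H,m\}$, then $\mathcal T=\widetilde O(\mathcal T_{\rm add})$. Indeed, (6) gives $H=\widetilde O(K)$ and $K=\widetilde O(\tau/\pi(v))$. Hence
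$$\mathcal T_{\rm walk}\le\tau KH/\varepsilon^2=\widetilde O\big(\tau^3/(\pi(v)\varepsilon)^2\big).$$
Also $1+(m/(\eta K))^{2/3}=\widetilde O((m/\varepsilon)^{2/3})$, and
$$
\min\Big\{\frac mK,\frac K{\eta^2H}\Big\}\le\Big(\frac mK\Big)^{2/3}\Big(\frac K{\eta^2H}\Big)^{1/3}=\widetilde O\big((m/\varepsilon)^{2/3}\big).
$$

The gain can be polynomial. Suppose that $\eta$ and $H$ are constant and $\deg v\le\sqrt m$. Then $\mathcal T_{\rm add}=\Theta(\min\{m,\tau m^{2/3}\})$, whereas $\mathcal T=\widetilde O(\min\{\sqrt{m\tau},\ \tau\deg v\})$. Unshielded pairs benefit too: when $H$ and $K$ are both of order $1/\pi(v)$, the sampling term falls from $\tau^3/\eta^2$ to $\tau/\eta^2$.

## 5 The Optimality of the Combined Algorithm

The next theorem shows that the bound $\mathcal T$ cannot be improved. It places no restriction on how an algorithm uses its queries.

**Theorem 5.1.** There is an absolute constant $\kappa>0$ with the following property. Let
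$$m\ge2,\qquad \log_2m\le\tau\le K\le m,\qquad 1\le H\le K,\qquad 0<\eta\le1,$$
and define $\mathcal T$ from these five numbers. There is a family of connected simple graphs, with a common vertex set, common degrees and marked vertices $u,v$, in which every member satisfies
$$
|E|=\Theta(m),\qquad t_{\rm rel}=O(\tau),\qquad H_G(u,v)=\Theta(H),\qquad H_G(\pi,v)=\Theta(K).
$$
Any algorithm that estimates $H_G(u,v)$ to relative error $\kappa\eta$ with probability at least $2/3$ on every member makes $\Omega(\mathcal T)$ queries in the worst case. This remains true if it may also test adjacency and sample uniform vertices and edges.

The proof is in Appendix B. It hides a string of bits in the connections between two hubs, so that the hitting time reveals the number of ones.

Taking $H=1$ and $K=\max\{\tau,\eta\sqrt{m\tau}\}$ gives the lower bound $\Omega(\min\{m,\sqrt{m\tau}/\eta\})$, which matches Corollary 4.5.

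## Limitations

Our algorithms require an upper bound on the relaxation time. The factor $N^{o(1)}$ comes entirely from Theorem 2.3(b), and the time bounds that contain it inherit the cost convention of [LXYZ26]. The query bounds, Algorithm 1 and the lower bound do not depend on that paper. The lower bound does not cover targets with $K\gg m$. We have not evaluated the algorithms experimentally.

## 6 Conclusion

The cost of estimating a hitting time is governed by the region that the target shields. One can either sample rare escapes from this region or find the region and solve a linear system on it. In the range of Theorem 5.1, the cheaper option is optimal up to logarithmic factors in queries and subpolynomial factors in time. A natural next question is whether a similar description holds for non-reversible chains.

## References

- [ACL07] R. Andersen, F. Chung, K. Lang. Using PageRank to locally partition a graph. *Internet Mathematics*, 2007.
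- [AF02] D. Aldous, J. Fill. *Reversible Markov Chains and Random Walks on Graphs*. Monograph, 2002.
- [BOP17] A. Ben-Hamou, R. I. Oliveira, Y. Peres. Estimating graph parameters with random walks. arXiv:1709.00869.
- [CCP23] D. Cai, X. Chen, P. Peng. Effective resistances in non-expander graphs. ESA 2023.
- [CKP+16] M. B. Cohen, J. Kelner, J. Peebles, R. Peng, A. Sidford, A. Vladu. Faster algorithms for computing the stationary distribution, simulating random walks, and more. FOCS 2016.
- [CWW25] G. Cui, H. Wang, Z. Wei. Mixing time matters: accelerating effective resistance estimation via bidirectional method. arXiv:2503.02513.
- [CWY26] G. Cui, Z. Wei, M. Yang. Revisiting local push: faster algorithms and optimal query complexity for PageRank and effective resistance. arXiv:2609.12076.
- [DKLR00] P. Dagum, R. Karp, M. Luby, S. Ross. An optimal algorithm for Monte Carlo estimation. *SIAM J. Comput.*, 2000.
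- [HSDT25] T. Haris, F. Spaeh, S. Dragazis, C. Tsourakakis. Estimating hitting times locally at scale. NeurIPS 2025. arXiv:2511.04343.
- [KM09] J. Kelner, A. Mądry. Faster generation of random spanning trees. FOCS 2009.
- [LBG15] P. Lofgren, S. Banerjee, A. Goel. Bidirectional PageRank estimation: from average-case to worst-case. WAW 2015.
- [LP17] D. Levin, Y. Peres. *Markov Chains and Mixing Times*, 2nd edition. AMS, 2017.
- [LXYZ26] R.-H. Li, Q. Xu, Y. Yang, J. Zhou. Nearly optimal Personalized PageRank computation. arXiv:2610.06959.
- [PLYG21] P. Peng, D. Lopatta, Y. Yoshida, G. Goranci. Local algorithms for estimating effective resistance. KDD 2021.
- [ST14] D. Spielman, S.-H. Teng. Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems. *SIAM J. Matrix Anal. Appl.*, 2014.

## Appendix A: Estimating the Number of Edges

Ben-Hamou, Oliveira and Peres [BOP17] estimate $m$ within a constant factor from $O(t_{\rm rel}^{3/4}\sqrt m)$ random walk steps. Neighbor queries permit the following elementary capture–recapture argument.

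**Lemma A.1.** With probability at least $1-1/N$, one can estimate $m$ to relative error $\eta$ in time $\widetilde O(\min\{m,\sqrt{m\tau}/\eta\})$.

*Proof.* For $B=\ell,2\ell,4\ell,\dots$, mark $B$ oriented edges by breadth-first search from $v$. If the search exhausts the graph, return $m$ exactly. Otherwise run a lazy walk for $\ell+B$ steps, and count how many of its last $B$ steps traverse a marked oriented edge.

For a stationary walk, this count has mean $y=B^2/(4m)$. Its variance is at most $4\ell y$. Indeed, pairs of steps at distance at most $\ell$ contribute at most $(2\ell+1)y$, and the remaining covariances sum to at most $2\xi y$ by (3). After the first $\ell$ steps, our walk is within total variation distance $\xi$ of a stationary one.

Let $Y$ be the median of $O(\log N)$ independent counts. With probability at least $1-1/N$, we have $|Y-y|\le7\sqrt{\ell y}$ in every round. Stop when $Y\ge C''\ell/\eta^2$, for a large constant $C''$, and return $B^2/(4Y)$.

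Stopping forces $y\ge C''\ell/(2\eta^2)$, so the relative error is at most $\eta$. The procedure has stopped by the time $y\ge2C''\ell/\eta^2$ or $B>2m$. A round costs $\widetilde O(\min\{B,m\})$, which gives the time bound. ∎

## Appendix B: Proof of Theorem 5.1

### B.1 Preliminaries

We reduce from a standard counting problem. Write $|z|$ for the number of ones in a string $z$.

**Lemma B.1.** There are constants $k_0\ge1$ and $\kappa_0>0$ such that the following holds for all integers $k\ge k_0$ and $M\ge2k$. Suppose an algorithm estimates $|z|$ within $\kappa_0\sqrt k$, with probability at least $2/3$, for every $z\in\{0,1\}^M$ with $k/2\le|z|\le2k$. Then it reads more than $M/2$ bits in the worst case.

*Proof.* Suppose not. By truncating and padding, we may assume that it reads exactly $\lfloor M/2\rfloor$ bits on every input.

Draw the bits independently with mean $k/M$. The promise fails with probability at most $4/k$, by Chebyshev's inequality. Given the transcript, the number of unread ones is binomial with variance at least $k/4$, so each of its values has probability $O(1/\sqrt k)$. The success probability is therefore $O(\kappa_0+1/\sqrt k)$. For suitable constants this is less than $\frac23(1-4/k)$, a contradiction. ∎

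### B.2 The Lower Bound Proof

Below, $\asymp$ and $\gtrsim$ hide absolute constants. Put $c=m/K\ge1$.

**The graphs.** Let $z$ satisfy the promise of Lemma B.1. We first build a multigraph, in which a loop contributes two to the degree. It has a target $v$, two hubs $x$ and $y$, and the following parts:

- There are $a$ parallel edges $xv$ and $b$ parallel edges $yv$.
- There are $s$ *switches* for each of the $M$ bits. If the bit is $0$, a switch consists of a loop at $x$ and a loop at $y$. If the bit is $1$, it consists of two edges $xy$.
- There are $\lceil C_1m\rceil$ further loops at $y$, for a large constant $C_1$.
- There is a *comb*: a path $w_0,w_1,\dots,w_r=u$ starting at a hub $w_0$, together with an edge $w_iv$ for every $i\ge1$.

To obtain $G_z$, replace each edge and each loop by a path of length three. The result is simple, and hitting times between original vertices are multiplied by exactly $9$.

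A switch now has inner vertices $x',x''$ adjacent to $x$ and $y',y''$ adjacent to $y$. Its bit chooses between the edge pairs $\{x'x'',y'y''\}$ and $\{x'y',x''y''\}$. Thus degrees do not depend on $z$, and every permitted query can be answered by reading at most one bit.

**Hitting times in the multigraph.** From any comb vertex, the walk reaches $\{w_0,v\}$ in at most $3$ steps on average. Let $q_r$ be the probability that the walk from $u$ reaches $w_0$ before $v$. The first-step equations show that $1/q_r$ runs through $1,2,5,13,\dots$, with each later term equal to three times the previous term minus the one before that. Consecutive terms therefore have ratio between $2$ and $3$.

Let $h_w$ denote the hitting time of $v$ from $w$ in the multigraph. Then
$$
H_{G_z}(u,v)=9\,(t_r+q_rh_{w_0}),\qquad 0\le t_r\le3, \tag{8}
$$
where $t_r$ and $q_r$ do not depend on $z$.

There are $j=2s|z|$ edges between the hubs. Eliminating the comb from the first-step equations gives
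$$
(a'+j)h_x-jh_y=d_x,\qquad (b'+j)h_y-jh_x=d_y .
$$
Here $a'=a$, $b'=b$, $d_x=\deg x$ and $d_y=\deg y$, with one exception. At the hub $w_0$, the comb adds at most $1$ to $a'$ or $b'$, and at most $3$ to the right side. None of these four numbers depends on $z$.

With $\Lambda=a'b'+j(a'+b')$, the solution and its derivatives are
$$
h_x=\frac{b'd_x+j(d_x+d_y)}{\Lambda},\qquad h_y=\frac{a'd_y+j(d_x+d_y)}{\Lambda},
$$
$$
\frac{\partial h_x}{\partial j}=\frac{b'(a'd_y-b'd_x)}{\Lambda^2},\qquad
\frac{\partial h_y}{\partial j}=-\frac{a'(a'd_y-b'd_x)}{\Lambda^2}.
$$
In both cases below, $a\ge1$, $b'\le a'$ and $d_x=O(m)$. Choose $C_1$ so that $d_y\ge2d_x$. Then $a'd_y-b'd_x\asymp am$ and $h_x\le h_y$.

We choose the parameters so that, uniformly in $r$ and for all $|z|\in[k/2,2k]$,
$$
M\gtrsim\mathcal T,\qquad h_y\asymp K,\qquad h_{w_0}\asymp\bar h,\qquad
\left|\frac{\partial h_{w_0}}{\partial|z|}\right|\gtrsim\frac{\eta\bar h}{\sqrt k}, \tag{9}
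$$
where $\bar h\in[H,2K]$ does not depend on $z$ or $r$.

*Case 1: $c\ge\eta^{-2}$.* Let $w_0=x$ and $J=\max\{1,\ c(H+\tau)/K\}\le2c$. Set
$$
a=\Big\lceil\frac{c(H+\tau)}H\Big\rceil,\quad b=\lceil c\rceil,\quad
k=\big\lceil k_0\min\{J,\eta^{-2}\}\big\rceil,\quad s=\lceil\eta^2J\rceil,\quad
M=\Big\lceil\frac{4k\tau c}J\Big\rceil .
$$
Then $M\ge2k$, $j\asymp sk\asymp J$, $d_x\asymp\tau c\le m$ and $\Lambda\asymp ac$. It follows that $h_y\asymp m/c=K$ and
$$
h_x\asymp\frac{\tau c}{a}+\frac{Jm}{ac}\asymp\bar h:=\frac{JKH}{c(H+\tau)}\in[H,2K].
$$
Here we used that the first summand is at most $H$, while the second is of order $\bar h$.

Next, $\partial h_x/\partial j\asymp m/(ac)\asymp\bar h/J$. The derivative with respect to $|z|$ is thus of order $\bar h/k\gtrsim\eta\bar h/\sqrt k$.

Finally, $M\gtrsim\min\{\tau c,\mathcal T_{\rm walk}\}$. In this case $(c/\eta)^{2/3}\le c$, so $\mathcal T_{\rm push}\le3\tau c$. This proves (9).

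*Case 2: $c<\eta^{-2}$.* Let $w_0=y$ and $J=\min\{(c/\eta)^{2/3},\ m/\tau\}\ge c$. Set
$$
a=\lceil c\rceil,\qquad b=0,\qquad k=\lceil k_0J\rceil,\qquad s=1,\qquad M=\lceil2\tau k\rceil .
$$
Then $j\asymp J$, $d_x\asymp\tau J\le m$ and $\Lambda\asymp cJ$. Hence $h_y\asymp m/c=K=:\bar h$, and
$$
\Big|\frac{\partial h_y}{\partial j}\Big|\asymp\frac m{J^2}\ge\frac{\eta K}{\sqrt J},
$$
because $J^{3/2}\le c/\eta$. Also $M\asymp\min\{\tau(c/\eta)^{2/3},m\}\gtrsim\mathcal T$. This again proves (9).

**The parameters of $G_z$.** Choose $r=O(\log m)$ so that $q_r\asymp H/\bar h$. Then (8) gives $H_{G_z}(u,v)\asymp H$, and $G_z$ has $\Theta(m)$ edges. Every vertex has hitting time $O(h_y+1)=O(K)$, and $\pi(y)=\Omega(1)$. Therefore $H_{G_z}(\pi,v)\asymp K$.

To bound the relaxation time, let $R(w)$ be the effective resistance between $w$ and $y$ in the multigraph. Note that $r=O(\tau)$.

- In Case 1, both $x$ and $v$ have degree $O(\tau c)$ and resistance at most $2/c$.
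- In Case 2, $x$ has degree $O(\tau J)$ and resistance at most $1/J$, while $v$ has degree $O(c+\tau)$ and resistance at most $2/c$.
- In both cases, each of $w_1,\dots,w_r$ has degree and resistance at most $3$.

Thus $\sum_w\deg(w)R(w)=O(\tau)$, where the sum is over original vertices.

Let $\phi$ be a function on $G_z$ with $\phi(y)=0$, and let $\mathcal E$ be the sum of its squared differences across edges. Every original vertex $w$ satisfies $\phi(w)^2\le3R(w)\mathcal E$. Every inner vertex $i$ has degree two and exactly one original neighbor $w$, and
$$2\phi(i)^2\le4\phi(w)^2+4(\phi(i)-\phi(w))^2.$$
Summing these bounds gives
$$
\sum_{i\in V(G_z)}\deg(i)\phi(i)^2\le\Big(4+15\sum_w\deg(w)R(w)\Big)\mathcal E=O(\tau)\,\mathcal E .
$$
The variational characterization of $\lambda_2$ now gives $t_{\rm rel}=O(\tau)$.

**The reduction.** By (8) and (9), $H_{G_z}(u,v)$ is a known monotone function of $|z|$. On $[k/2,2k]$ its slope has absolute value $\Omega(\eta H/\sqrt k)$. An estimate with relative error $\kappa\eta$ therefore determines $|z|$ within $O(\kappa\sqrt k)$, which is at most $\kappa_0\sqrt k$ for a small constant $\kappa$.

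Each graph query reads at most one bit. By Lemma B.1, more than $M/2=\Omega(\mathcal T)$ queries are needed. ∎
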